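\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{How much does a gambler gain by changing distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A gambler secretly numbers the vertices of a connected graph $1, \ldots, n$, and on each turn jumps to a vertex drawn from a distribution of their choice in a fixed repertoire $\cP$. They are pursued by $k < n$ cops who walk along edges, and neither side sees the other. For every repertoire, we determine the optimal expected capture time on the worst connected $n$-vertex graph up to absolute constant factors. It is $\Theta(Kn/k)$, where $K$ is the largest integer such that $2^K$ distributions in $\cP$ give probability at least $1-1/K$ to respective disjoint sets of total size at most $n/k$. A single distributed algorithm, which does not depend on $\cP$, attains the upper bound. In particular, the worst-case expected capture time is $\Theta(\frac{n}{k}\min(Q, \log\frac{2n}{k}))$, where
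\begin{itemize}
\item $Q = \log(2r)$ if the gambler may use any repertoire of $r$ distributions
\item $Q = 1+C$ if the gambler may use any repertoire of Shannon capacity at most $C$
\item $Q = \log(2+s)$ if the gambler may use any sequence of distributions, chosen before the game, with at most $s$ changes.
\end{itemize}
\end{abstract}

\section{Introduction}

Pursuit games in the dark have two standard jumping adversaries. The unknown gambler of Komarov and Winkler \cite{KW} draws every position from one secret distribution, and a single cop catches them in expected time $O(n)$ on any connected $n$-vertex graph. The rabbit of Adler, R\"acke, Sivadasan, Sohler and V\"ocking \cite{A} jumps without restriction, and its worst-case expected capture time is $\Theta(n \log n)$. Babichenko, Peres, Peretz, Sousi and Winkler \cite{B} connected this extra logarithm with Kakeya sets.

Geneson \cite{G} introduced the changing gambler, who may use a new distribution on every turn. He proved that $k < n$ cops who choose their initial positions need expected time $\Theta(n/k)$ if the distribution is unknown but fixed, or if it changes in a way that they know in advance. He left open the case of a gambler who is both unknown and changing. Geneson, Quines, Slettnes and Tsai \cite{GQST} later studied cops who are given samples from a fixed distribution.

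With no limit on the changes, an unknown changing gambler is a rabbit. We ask which changes actually help. Is it enough to switch between two distributions, or to drift slowly? More generally, how much is a given set of distributions worth to the gambler?

A \emph{repertoire} is a nonempty set $\cP$ of probability distributions on $\{1, \ldots, n\}$. After the $k<n$ cops choose their initial positions, the gambler secretly numbers the vertices $1, \ldots, n$. On each turn the gambler picks a member of $\cP$ and jumps to a vertex drawn from it. The pick may depend on the turn, on the gambler's earlier positions and on private coin flips. Simultaneously, each cop stays put or crosses an edge. Neither side sees the other's moves, and capture occurs when a turn ends with a cop on the gambler's vertex. Let $T(n,k,\cP)$ be the maximum, over connected $n$-vertex graphs, of the best expected capture time that randomized cops who know $\cP$ can guarantee.

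For a positive integer $K$, a \emph{$K$-code} in $\cP$ consists of distributions $q_1, \ldots, q_{2^K} \in \cP$ and pairwise disjoint sets $D_1, \ldots, D_{2^K}$ such that $q_i(D_i) \geq 1-1/K$ for all $i$. Its \emph{size} is $\sum_i |D_i|$. Let $\kappa(\cP,x)$ be the largest $K$ for which $\cP$ has a $K$-code of size at most $x$. Repeated distributions and empty sets give a $1$-code, while the sets must be nonempty when $K \geq 2$. Hence $1 \leq \kappa(\cP,x) \leq \log(2x)$ for $x \geq 1$. Here $\log$ has base $2$, and all implied constants in this paper are absolute. Our main result is that
\begin{equation}\label{main}
T(n,k,\cP) = \Theta\Big(\frac{n}{k}\, \kappa\big(\cP, n/k\big)\Big)
\end{equation}
for all $1 \leq k < n$ and all $\cP$. Informally, the gambler gains a factor of $K$ when a single jump can transmit $K$ bits with error probability $1/K$, using no more than one cop's share of the vertices. One distribution gives the order $n/k$ of \cite{KW, G}. The set of all distributions gives $\frac{n}{k}\log\frac{2n}{k}$, which for $k=1$ is the order found in \cite{A}.

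Several of our tools are borrowed. Patrolling at a random speed, its second moment analysis, and evasion by a heavy-tailed walk come from \cite{A, B}, and the use of one sector per cop comes from \cite{G}. We build codes greedily, following Feinstein \cite{F}. The second moment estimate in \cite{A, B} loses a constant at each of $\log n$ time scales. The main new step is to make these losses telescope against an entropy. The closest results that we know of are geometric. Katz \cite{K} proved logarithmic bounds for planar maximal operators along arbitrary finite sets of directions, which is analogous to our bound for a finite repertoire of point masses. The preprint \cite{M} bounds the area of a planar Kakeya set from below using the distribution of the midpoints of its segments, and includes an entropy bound.

In Section \ref{routes}, we describe the pursuit algorithm. In Section \ref{codes}, we show that if a repertoire has no $K$-code of a given size, then a part of each of its distributions lies below one common function. In Section \ref{upper}, we use that function to prove the upper bound in (\ref{main}), and in Section \ref{lower} we prove the lower bound on paths and cycles. The last section gives the order of the capture time for six kinds of restricted gamblers. We do not optimize constants.

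\section{Routes for each cop}\label{routes}

Let $G = (V,E)$ be a connected graph with $n > k$ vertices. A depth first search gives a walk with $2n-2$ entries that includes every vertex. Cut it into at most $k$ consecutive pieces with at most $\lceil 2n/k \rceil$ entries each, and assign each vertex to one piece that contains it. The vertices assigned to piece $i$ form the \emph{sector} $S_i$ of cop $i$. The sectors partition $V$, and $|S_i| \leq 3n/k$. Cops without a piece stay idle.

Let $m$ be the power of $2$ with $4n/k \leq m < 8n/k$, so that $m \geq 8$. Going forward and back along piece $i$, and then waiting if necessary, gives a closed route $W_i : \Z_m \to V$ whose consecutive entries are equal or adjacent. For each $v \in S_i$, fix $\phi(v) \in \Z_m$ with $W_i(\phi(v)) = v$.

Cop $i$ starts at $W_i(0)$ and plays in \emph{rounds} of $2m$ turns. In each round, independently of the past and of the other cops, the cop picks independent uniform reals $a \in [0,m)$ and $b \in [1/2,1]$. The first $m$ turns are used to reach $W_i(\lfloor a \rfloor)$. The other $m$ turns, numbered $t = 0, \ldots, m-1$, form the \emph{sweep}. On turn $t$ of the sweep, the cop is at $W_i(\lfloor a+bt \rfloor)$.

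We say that $v \in S_i$ is \emph{checked} on turn $t$ of the sweep if $\lfloor a+bt \rfloor \equiv \phi(v) \pmod m$. This event has probability $1/m$, and it implies that cop $i$ is at $v$.

To describe pairs of checks we use a family of seminorms. For $f : V \to \mathbb{R}$ write $f(I) = \sum_{v \in I} f(v)$, and let $\mathbf{1}_v$ be the indicator of $v$. For an integer $1 \leq B \leq m/2$, the \emph{$B$-arcs} are the sets
\[
\{v \in S_i : \phi(v) \in \{y, y+1, \ldots, y+B-1\}\},
\]
counted once for each sector $S_i$ and each $y \in \Z_m$. Every vertex is in exactly $B$ of them. Define
\[
\langle f,g \rangle_B = \frac{1}{B} \sum_{B\text{-arcs } I} f(I)g(I), \qquad \|f\|_B^2 = \langle f,f \rangle_B, \qquad R_B(u,v) = \langle \mathbf{1}_u, \mathbf{1}_v \rangle_B.
\]
If $u$ and $v$ are in different sectors, then $R_B(u,v) = 0$. Otherwise $R_B(u,v) = (1-d/B)_+$, where $d$ is the cyclic distance between $\phi(u)$ and $\phi(v)$, and $z_+ = \max(z,0)$. In particular $R_B(u,v)$ is nondecreasing in $B$, and $\|\mathbf{1}_v\|_B = 1$. Let $\cA = \{4, 8, \ldots, m/2\}$ be the set of powers of $2$ from $4$ to $m/2$.

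\begin{lem}\label{pair}
Let $u,v \in V$ and $0 \leq t < t+h < m$. The probability that $u$ is checked on turn $t$ and $v$ is checked on turn $t+h$ is at most $1/m$ if $h = 1$. If $h \geq 2$, it is at most
\[
\frac{8}{m^2} + \frac{128}{m} \sum_{A \in \cA} \frac{(A-h)_+}{A^2} \big(R_A(u,v) - R_{A/2}(u,v)\big).
\]
\end{lem}

\begin{proof}
The case $h=1$ is immediate, so let $h \geq 2$. Every term of the sum is nonnegative. If $u$ and $v$ are in different sectors, then the probability is $1/m^2$, so suppose that they are in the same sector.

The point $z = (a+bt) \bmod m$ is uniform on $[0,m)$ and independent of $b$. Condition on a value of $z$ for which $u$ is checked on turn $t$. The advance $\lfloor z+bh \rfloor - \lfloor z \rfloor$ lies between $\lfloor h/2 \rfloor \geq h/3$ and $h < m$. At most one value $d$ in this range leads to $\phi(v)$, and that value confines $b$ to an interval of length $1/h$. So the probability of both checks is at most $2/(mh)$. This is at most $8/m^2$ if $h > m/4$.

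If $2 \leq h \leq m/4$, take $A \in \cA$ with $A/4 < h \leq A/2$. We may assume that the value $d$ exists. It is then the cyclic distance between $\phi(u)$ and $\phi(v)$, and $R_A(u,v) - R_{A/2}(u,v) = d/A \geq h/(3A)$. Writing $y = h/A \in (1/4,1/2]$, the term of the sum indexed by $A$ is at least $y^2(1-y)/(3h) \geq 1/(64h)$. After multiplication by $128/m$, this is at least $2/(mh)$.
\end{proof}

\section{Finding codes in a repertoire}\label{codes}

The next lemma is a version of Feinstein's maximal coding argument \cite{F} that also controls the size of the code.

\begin{lem}\label{greedy}
Let $K \geq 2$ and $x > 0$. If $\cP$ has no $K$-code of size at most $x$, then there is a positive function $\nu$ on $\{1, \ldots, n\}$ such that $\nu(S) \leq 2^K|S|/x + 4^K$ for every set $S$, and
\[
\sum_v \min(p(v), \nu(v)) \geq \frac{1}{2K} \quad \text{for every } p \in \cP.
\]
\end{lem}

\begin{proof}
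Let $N = 2^K$ and $\epsilon = 1/(2K)$, and suppose that there is no such function. We choose $q_1, \ldots, q_N \in \cP$ in order. Given $q_1, \ldots, q_{i-1}$, let
\[
\nu_i(v) = \frac{N}{x} + N \sum_{j<i} q_j(v).
\]
This function satisfies the first requirement, so it fails the second. Choose $q_i \in \cP$ with $\sum_v \min(q_i(v), \nu_i(v)) < \epsilon$, and let $D_i' = \{v : q_i(v) > \nu_i(v)\}$. Then $q_i(D_i') > 1-\epsilon$ and $\nu_i(D_i') < \epsilon$. The latter inequality gives $|D_i'| \leq x/N$, and also $q_j(D_i') \leq \epsilon/N$ for all $j < i$.

The sets $D_i = D_i' \setminus \bigcup_{j>i} D_j'$ are disjoint and have total size at most $x$. Moreover $q_i(D_i) \geq 1 - \epsilon - N(\epsilon/N) = 1-1/K$. This is a $K$-code of size at most $x$, a contradiction.
\end{proof}

\section{Gambler without a large code}\label{upper}

We first analyze one round. All probabilities in the next lemma are conditional on the numbering and on the history before the round, and $\nu$ is fixed under this conditioning.

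\begin{lem}\label{round}
Let $0 < \epsilon \leq 1$, and let $\nu$ be a positive function on $V$ with $\nu(S_i) \leq L$ for every sector. Suppose that on each turn $t$ of the sweep, the gambler's distribution $p_t$ always satisfies $\sum_v \min(p_t(v), \nu(v)) \geq \epsilon$. Then the probability of capture in the round is at least
\[
\frac{1}{1600\,\big(1/\epsilon + \ln(1+L/\epsilon)\big)}.
\]
\end{lem}

\begin{proof}
Let both sides keep moving after capture, so that the gambler's moves are independent of the cops' choices in this round. Put $\Lambda = \ln(1+L/\epsilon)$.

Scale $\min(p_t,\nu)$ down to a function $f_t$ with $f_t(V) = \epsilon$. If the gambler lands on $v$ on turn $t$, we \emph{mark} the turn with probability $f_t(v)/p_t(v)$. Let $e_t = \mathbf{1}_v$ if the turn is marked, and $e_t = 0$ otherwise. Given $p_t$ and all earlier distributions, positions and marks, the expectation of $e_t$ is $f_t$. Therefore each turn is marked with probability $\epsilon$, and any two distinct turns are both marked with probability $\epsilon^2$.

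Let $Z$ count the marked turns on which the gambler's vertex is checked. Then $\E Z = \epsilon$, and $Z > 0$ implies capture. We bound $\E Z^2$ in three steps.

\medskip
\noindent\emph{Step 1: separating the scales.} Set $e_t = f_t = 0$ for integers $t$ outside the sweep. For $j \in \Z$ and $A \in \cA$, define
\[
e_{A,j} = \frac{1}{A}\sum_{t=j}^{j+A-1} e_t, \qquad f_{A,j} = \frac{1}{A}\sum_{t=j}^{j+A-1} f_t,
\]
\[
F(A,B) = \E \sum_j \|e_{A,j}\|_B^2, \qquad H(A,B) = \E \sum_j \|f_{A,j}\|_B^2.
\]
Two turns $t,t'$ lie in $(A-|t-t'|)_+$ common windows of length $A$, so
\[
F(A,B) = \E \sum_{t,t'} \frac{(A-|t-t'|)_+}{A^2} \langle e_t, e_{t'} \rangle_B.
\]
The terms with $t=t'$ do not depend on $B$. Now expand $Z^2$ over ordered pairs of turns, and apply Lemma \ref{pair} given the gambler's positions and the marks. Equal turns contribute $\epsilon$, consecutive turns contribute at most $2\epsilon^2$, and the terms $8/m^2$ contribute at most $8\epsilon^2$. Thus
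\begin{equation}\label{s1}
\E Z^2 \leq 11\epsilon + \frac{128}{m} \sum_{A \in \cA} \big(F(A,A) - F(A,A/2)\big).
\end{equation}

\medskip
\noindent\emph{Step 2: replacing positions by distributions.} We have $\|f_{A,j}\|_B \leq f_{A,j}(V) \leq \epsilon$ by the triangle inequality, and $\sum_j f_{A,j}(V) = m\epsilon$. Hence $H(A,B) \leq m\epsilon^2$.

The functions $e_t - f_t$ are martingale differences. So $\E \langle e_t-f_t, e_{t'}-f_{t'} \rangle_B = 0$ for $t \neq t'$, and $\E\|e_t-f_t\|_B^2 \leq \E\|e_t\|_B^2 \leq \epsilon$. Since each turn lies in $A$ windows,
\[
\E \sum_j \|e_{A,j} - f_{A,j}\|_B^2 \leq \frac{m\epsilon}{A}.
\]
The Cauchy--Schwarz inequality now gives
\[
|F(A,B) - H(A,B)| \leq \frac{m\epsilon}{A} + 2\sqrt{\frac{m\epsilon}{A} \cdot m\epsilon^2} \leq \frac{3m\epsilon}{\sqrt{A}}.
\]
As $6\sum_{A \in \cA} A^{-1/2} < 11$, we obtain
\begin{equation}\label{s2}
\sum_{A \in \cA} \big(F(A,A) - F(A,A/2)\big) \leq 11m\epsilon + \sum_{A \in \cA} \big(H(A,A) - H(A,A/2)\big).
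\end{equation}

\medskip
\noindent\emph{Step 3: telescoping.} Every $f_{A,j}$ belongs to the convex set
\[
\mathcal{C} = \{f : 0 \leq f \leq \nu,\ f(V) \leq \epsilon\}.
\]
Let $w = \epsilon\nu/L$, and define on $\mathcal{C}$ the relative entropy
\[
\Phi(f) = \sum_v \Big[ \big(f(v)+w(v)\big) \ln\Big(1+\frac{f(v)}{w(v)}\Big) - f(v) \Big].
\]
From $y/(1+y) \leq \ln(1+y) \leq y$ and $f/w \leq L/\epsilon$, we get $0 \leq \Phi(f) \leq \Lambda f(V)$.

The second derivative of $\Phi$ at $f$ in direction $g$ is $\sum_v g(v)^2/(f(v)+w(v))$. A $B$-arc $I$ lies in one sector, so $f(I)+w(I) \leq 2\epsilon$. By Cauchy--Schwarz,
\[
g(I)^2 \leq 2\epsilon \sum_{v \in I} \frac{g(v)^2}{f(v)+w(v)}.
\]
Summing over the $B$-arcs and dividing by $B$ shows that $2\|g\|_B^2$ is at most $4\epsilon$ times that second derivative. Therefore $4\epsilon\Phi(f) - \|f\|_B^2$ is convex on $\mathcal{C}$. This is a form of Pinsker's inequality, and what matters is that the same $\Phi$ works for every $B$.

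Let $\Psi(A) = \E\sum_j \Phi(f_{A,j})$, so that $0 \leq \Psi(A) \leq m\epsilon\Lambda$. For $A \in \cA$ with $A < m/2$, apply convexity to $f_{2A,j} = (f_{A,j}+f_{A,j+A})/2$, sum over $j$, and take expectations. The result is
\[
H(A,B) - H(2A,B) \leq 4\epsilon\big(\Psi(A) - \Psi(2A)\big).
\]
The last sum in (\ref{s2}) can be regrouped as
\[
H(m/2,m/2) - H(4,2) + \sum_{A \in \cA,\ A < m/2} \big(H(A,A) - H(2A,A)\big),
\]
so it is at most $m\epsilon^2 + 4\epsilon\Psi(4) \leq m\epsilon + 4m\epsilon^2\Lambda$.

\medskip
Substituting in (\ref{s1}) and (\ref{s2}) gives
\[
\E Z^2 \leq 11\epsilon + 128(12\epsilon + 4\epsilon^2\Lambda) \leq 1600(\epsilon + \epsilon^2\Lambda).
\]
The lemma follows from $\Pr(Z>0) \geq (\E Z)^2/\E Z^2$.
\end{proof}

The function $\nu$ appears only in the analysis, so the cops do not need to know anything about the repertoire.

\begin{thm}\label{up}
Let $n > k$. On every connected $n$-vertex graph and for every repertoire $\cP$, the algorithm in Section \ref{routes} catches any gambler with repertoire $\cP$ in expected time $O(\frac{n}{k}\kappa(\cP,n/k))$.
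\end{thm}

\begin{proof}
Condition on the numbering. Let $K = \kappa(\cP,n/k)+1 \geq 2$, and take $\nu$ from Lemma \ref{greedy} with $x = n/k$. Every sector satisfies $\nu(S_i) \leq 3 \cdot 2^K + 4^K \leq 2 \cdot 4^K$. So Lemma \ref{round} applies to every round with $\epsilon = 1/(2K)$ and $L = 2 \cdot 4^K$, and
\[
1/\epsilon + \ln(1+L/\epsilon) = 2K + \ln(1+4K \cdot 4^K) \leq 5K.
\]
Whatever happened earlier, a round succeeds with probability at least $1/(8000K)$. The expected number of rounds is therefore at most $8000K$, and each has $2m < 16n/k$ turns.
\end{proof}

\section{Gambler with a large code}\label{lower}

A gambler with a code can place its sets in consecutive stretches of a cycle and imitate a rabbit that jumps between the stretches. We use the Cauchy rabbit of \cite{B}. The next lemma is essentially theirs, and we include a proof for the form that we need.

Let $M \geq 2$ be an integer. Let $U$ be uniform on $[0,M)$, and let $\xi_1, \xi_2, \ldots$ be standard Cauchy variables, all independent. For $j \geq 0$, define $c_j \in \{0, \ldots, M-1\}$ by
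\[
c_j = \lfloor U + \xi_1 + \cdots + \xi_j \rfloor \bmod M.
\]
This sequence is stationary, and each $c_j$ is uniform.

\begin{lem}\label{cauchy}
If $h_0, \ldots, h_{M-1}$ are integers with $|h_{j+1}-h_j| \leq 1$, then the probability that $c_j \equiv h_j \pmod M$ for some $j < M$ is at most $32/\ln M$.
\end{lem}

\begin{proof}
Put $h_j = h_{M-1}$ for $j \geq M$, and call $j$ a match if $c_j \equiv h_j \pmod M$. The expected number of matches with $0 \leq j < 2M$ is $2$.

Suppose that the first match is at $j < M$, and condition on $U, \xi_1, \ldots, \xi_j$. For $1 \leq t \leq M$, there is a match at $j+t$ whenever $\xi_{j+1} + \cdots + \xi_{j+t}$ lies in a certain unit interval inside $[-2t,2t]$. This sum has density $t/(\pi(t^2+y^2))$, which is at least $1/(5\pi t)$ on that interval. So the conditional expected number of matches before $2M$ is at least $(\ln M)/(5\pi)$. The probability of a match before $M$ is thus at most $10\pi/\ln M$.
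\end{proof}

\begin{lem}\label{evade}
Suppose that $n > k$ and $\cP$ has a $K$-code of size at most $n/k$. Let $t_0 = Kn/(20000k)$. On the cycle $C_n$ (an edge if $n = 2$), the gambler has a strategy for which any $k$ cops make a capture by time $t_0$ with probability at most $1/4$.
\end{lem}

\begin{proof}
Identify the vertices with $\Z_n$. The cops learn nothing before capture, so by conditioning on their coin flips we may assume that their walks are fixed.

If $K \leq 5000$, the gambler rotates a fixed numbering by a uniform element of $\Z_n$ and always uses the same distribution. Their position on each turn is uniform, so the probability of capture by time $t_0$ is at most $t_0k/n \leq 1/4$.

Now let $K > 5000$, $M = 2^{K-1}$ and $\ell = \lfloor n/(kM) \rfloor$. Since $2^K \leq n/k$, we have
\begin{equation}\label{ell}
\ell \geq \frac{n}{2^K k} \geq 1.
\end{equation}
Fewer than $M$ sets of the code have more than $\ell$ elements. Choose $M$ of the other sets, and rename them and their distributions $D_0, \ldots, D_{M-1}$ and $q_0, \ldots, q_{M-1}$. The gambler takes a numbering that places each $D_i$ inside $\{i\ell, \ldots, (i+1)\ell-1\}$, and rotates it by a uniform $\rho \in \Z_n$ that is independent of $(c_j)$. Index the turns from $0$, and let \emph{block} $j$ consist of turns $j\ell, \ldots, (j+1)\ell-1$. Throughout block $j$ the gambler uses $q_{c_j}$.

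Call a turn in block $j$ \emph{stray} if the number drawn is outside $D_{c_j}$. This has probability at most $1/K$. The numbers drawn are independent of $\rho$, so the gambler's position on a stray turn is uniform. Hence the probability of capture on a stray turn by time $t_0$ is at most $t_0k/(nK)$.

For the remaining turns, fix one cop and lift their walk to integers $y_t$ with $|y_{t+1}-y_t| \leq 1$. Also fix a \emph{period} of $M$ consecutive blocks. For $u \in \Z$, let $E_u$ be the event that $\lfloor (y_t-u)/\ell \rfloor = c_j$ for some block $j$ of the period and some turn $t$ in that block. If this cop makes a capture in the period on a turn that is not stray, then $E_u$ occurs for some $u \equiv \rho \pmod n$. The events $E_u$ are independent of $\rho$, so such a capture has probability at most $\frac{1}{n}\sum_{u \in \Z} \Pr(E_u)$.

During the period, $y_t$ stays in an interval of at most $M\ell$ integers. Since $E_u$ requires $0 \leq y_t - u < M\ell$ for some $t$, it is possible for at most $2M\ell$ values of $u$. For each of them, the integers $h_j = \lfloor (y_{j\ell}-u)/\ell \rfloor$ satisfy $|h_{j+1}-h_j| \leq 1$, and $E_u$ implies $c_j - h_j \in \{-1,0,1\}$ for some block $j$ of the period. Stationarity and three applications of Lemma \ref{cauchy} give $\Pr(E_u) \leq 96/\ln M \leq 288/K$.

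There are $k$ cops, and at most $t_0/(M\ell)+1$ periods cover the turns up to time $t_0$. Using $M\ell \leq n/k$, the total probability of capture by time $t_0$ is at most
\[
\frac{t_0k}{nK} + k\Big(\frac{t_0}{M\ell}+1\Big)\frac{2M\ell}{n} \cdot \frac{288}{K} \leq \frac{600}{K}\Big(\frac{t_0k}{n}+1\Big) \leq \frac{600}{20000} + \frac{600}{5000} < \frac14. \qedhere
\]
\end{proof}

\begin{thm}\label{both}
For all $n > k \geq 1$ and every repertoire $\cP$, we have $T(n,k,\cP) = \Theta(\frac{n}{k}\kappa(\cP,n/k))$. The optimal expected capture time has this order on both the $n$-vertex path and the $n$-vertex cycle.
\end{thm}

\begin{proof}
Theorem \ref{up} is the upper bound. Lemma \ref{evade} with $K = \kappa(\cP,n/k)$ gives expected capture time at least $3t_0/4$ on the cycle. Deleting an edge only restricts the cops, so the same bound holds on the path.
\end{proof}

\section{Restricted gamblers}\label{apps}

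We now let the gambler secretly choose any repertoire, or any sequence of distributions, that obeys a given restriction. This choice may be random, but it is made before the game starts. The \emph{capacity} of a repertoire is the supremum, over finitely supported random choices of $p \in \cP$, of the mutual information in bits between $p$ and one sample from $p$.

\begin{thm}\label{list}
Let $n > k$. Under each restriction below, the maximum over connected $n$-vertex graphs of the optimal expected capture time against $k$ cops is
\[
\Theta\Big(\frac{n}{k}\min\Big(Q, \log\frac{2n}{k}\Big)\Big).
\]
\begin{enumerate}
\item If the repertoire has at most $r \geq 1$ members, then $Q = \log(2r)$. The same holds if it is only required to span a space of dimension at most $r$.
\item If the repertoire has capacity at most $C \geq 0$, then $Q = 1+C$.
\item If each distribution gives every vertex probability at most $\theta \in [1/n,1]$, then $Q = \log(2+\theta n/k)$.
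\item If each distribution gives every vertex probability at least $\eta/n$, where $0 < \eta \leq 1$, then $Q = 1/\eta$.
\item If the sequence of distributions is chosen in advance and changes at most $s \geq 0$ times, then $Q = \log(2+s)$.
\item If the sequence is chosen in advance and consecutive distributions have total variation distance at most $\delta \in [0,1]$, then $Q = \log(2+\delta n/k)$.
\end{enumerate}
\end{thm}

\begin{proof}
For the upper bounds, the cops use the algorithm in Section \ref{routes}, and we condition on the gambler's choice. Since $\kappa(\cP,n/k) \leq \log(2n/k)$ always, it is enough to prove a bound of $O(Qn/k)$. In the first four cases, we use Theorem \ref{up} and show that any $K$-code of size at most $n/k$ with $K \geq 2$ has $K = O(Q)$.

In case 1, the matrix $(q_i(D_j))_{i,j}$ has rank at most $r$. It is nonnegative with row sums at most $1$, so its eigenvalues have modulus at most $1$, and its trace is at most $r$. The trace is also at least $2^{K-1}$, so $K \leq \log(2r)$.

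In case 2, a uniformly random index $i$ can be recovered from one sample of $q_i$ with error probability at most $1/K$. Fano's inequality \cite{CT} states that recovering a uniform index among $N$ values with error probability at most $\alpha$ requires mutual information at least $(1-\alpha)\log N - 1$. Hence $C \geq K-2$.

In case 3, each $D_i$ has at least $1/(2\theta)$ elements, so $2^K \leq 2\theta n/k$. In case 4, the smallest $D_i$ has at most $n/4$ elements, so $1/K \geq 1 - q_i(D_i) \geq 3\eta/4$.

Case 5 follows from case 1 with $r = s+1$. In case 6, for each round let $\nu(v) = 1/n + \max_t p_t(v)$, where $t$ ranges over the sweep. Then
\[
\nu(V) \leq 2 + \sum_{t=1}^{m-1} \sum_v (p_t(v) - p_{t-1}(v))_+ \leq 2+\delta m.
\]
By Lemma \ref{round} with $\epsilon = 1$, the expected number of rounds is $O(\log(2+\delta n/k))$.

For the lower bounds, let $K$ be the largest positive integer satisfying the condition given below. If there is none, then $\min(Q,\log(2n/k)) = O(1)$, and Theorem \ref{both} applied to the uniform distribution alone suffices. Otherwise $K$ has the same order as $\min(Q,\log(2n/k))$.

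In cases 1 and 2, use $2^K$ distinct point masses, with $2^K \leq \min(r,n/k)$ and $2^K \leq \min(2^C,n/k)$ respectively. In case 3, use the uniform distributions on $2^K$ disjoint sets of size $\lceil 1/\theta \rceil$, with $2^K \leq \theta n/(2k)$. In case 4, use $(1-\eta)\mathbf{1}_i + \eta/n$ for $1 \leq i \leq 2^K$, with $K \leq \min(1/\eta, \log(n/k))$. Each of these repertoires obeys its restriction and has a $K$-code of size at most $n/k$, so Lemma \ref{evade} applies.

In the last two cases we modify the strategy in Lemma \ref{evade} for $2^K$ distinct point masses. That strategy never changes distribution when $K \leq 5000$, so assume that $K > 5000$. In case 5, take $4^K \leq \min(s,n/k)$ and stop changing after time $t_0$. By (\ref{ell}), the number of changes is at most $t_0/\ell \leq K2^K \leq s$.

In case 6, take $2^K \leq \delta n/k$, so that $\ell \geq 1/\delta$ by (\ref{ell}). On turn $j\ell+i$ with $0 \leq i < \ell$, use the distribution $(1-i/\ell)q_{c_j} + (i/\ell)q_{c_{j+1}}$. Consecutive distributions are then at distance at most $1/\ell \leq \delta$. This gambler always shares a vertex with one of two imaginary gamblers, who use the point masses $q_{c_j}$ and $q_{c_{j+1}}$ throughout block $j$. By stationarity, Lemma \ref{evade} applies to each of them. So the probability of capture by time $t_0$ is at most $1/2$, and the expected capture time is at least $t_0/2$.
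\end{proof}

Capacity alone does not determine the capture time. In case 4 with $\eta = 1/2$, the set of allowed distributions has capacity at least $\frac12\log n - 1$ by Fano's inequality, yet the expected capture time is $\Theta(n/k)$. Case 3 shows that the speedup from adding cops can be more than linear. With $\theta = n^{-1/2}$, one cop needs expected time $\Theta(n\log n)$ on the cycle, while $\lfloor \sqrt{n} \rfloor$ cops need only $\Theta(\sqrt{n})$.

We close with three questions that our results leave open.

\begin{enumerate}
\item Theorem \ref{both} covers paths, cycles and the worst case over graphs. What replaces $\kappa$ on an arbitrary given connected graph?

\item What is the capture time for a given repertoire on the cycle if the cops know the numbering, so that only the gambler's picks from the repertoire are secret?

\item For one cop on $C_n$ and a gambler limited to capacity $C$, does the optimal expected capture time divided by $Cn$ converge as $n \to \infty$ and then $C \to \infty$?
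\end{enumerate}

\end{document}
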